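# Improving the Sample Covariance Matrix by a Ridge from an Arbitrary Linear Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal covariance matrix is to be estimated under the Stein loss, with $n$ degrees of freedom and dimension $p$, where $n\ge p\ge2$. We ask which linear families of symmetric matrices contain a data-dependent ridge that improves on the sample covariance matrix for every value of the parameter. Every nonzero family does. In particular, it suffices to alter any one prescribed entry together with its mirror image. A family of dimension $k$ guarantees a risk reduction of order $kp/n^2$, and for $n\ge10p$ this order is sharp in the worst case over families. For codimension at least eight, an explicit estimator that also fits the weight of the sample covariance matrix still dominates, and it satisfies an oracle inequality when $n\ge2p+2$. When $p/n\to\gamma\in(0,1)$ and $k=o(p^2)$, a variant dominates for large $n$ and asymptotically matches the best fixed ridge of bounded relative size.

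*Key words and phrases:* Covariance matrix, dominance, high dimension, linear covariance structure, mixed parametrization, oracle inequality, ridge estimator, Stein–Haff identity, Stein loss.

## 1 Introduction

A sample covariance matrix is often stabilized by adding a structured matrix fitted from the same data. The added matrix may be scalar, diagonal, banded, Toeplitz or invariant under a group. The structure is a guess, and one would like a wrong guess to do no harm.

To fix the setting, let $V$ have the Wishart distribution $\mathcal W_p(n,\Sigma)$ with $n\ge p\ge2$, and put $S=V/n$. An estimator is evaluated by its risk $R(\Sigma,\widehat\Sigma)$ under the Stein loss
$$L(\Sigma,\widehat\Sigma)=\mathrm{tr}[\widehat\Sigma\Sigma^{-1}]-\log|\widehat\Sigma\Sigma^{-1}|-p .$$
Kubokawa and Inoue (2012) studied the estimators $(V+d\widehat\Lambda)/n$ for a general matrix statistic $\widehat\Lambda$ estimating some $\Lambda$. Their asymptotic condition for improvement is
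$$(d/p)\,\mathrm{tr}[(\Lambda\Sigma^{-1})^2]\le2\,\mathrm{tr}[\Lambda\Sigma^{-1}].$$
For $d=p$, they found a scalar ridge that always meets it, whereas their diagonal ridge $\mathrm{diag}(S)$ need not. In fact, the inequality $x-\log x\ge x/2$ shows that the diagonal ridge has risk at least $(d/2n)\sum_i\sigma_{ii}(\Sigma^{-1})_{ii}-p$, which is unbounded in $\Sigma$ for every $d>0$. Does the fault lie with the diagonal family or with the way it is fitted? More generally, which linear spaces $\mathcal L$ contain a statistic $\widehat\Lambda$ such that $S+\widehat\Lambda$ dominates $S$?

The closest exact result is due to Haff (1980), who treated multiples of one known positive definite matrix. Other exact results rest on the triangular or orthogonal group; see James and Stein (1961), Stein (1977) and Dey and Srinivasan (1985). Ledoit and Wolf (2018) gave the asymptotic theory for orthogonally equivariant estimators under the Stein loss. Structured targets appear in Daniels and Kass (2001), Ledoit and Wolf (2003), Schäfer and Strimmer (2005), Mies and Steland (2022) and Thornton (2026), supported by asymptotics, Frobenius risk calculations, regret bounds or simulation. We know of no finite-sample dominance theorem for a general linear family.

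We show that every nonzero $\mathcal L$ contains such a statistic. The ridge may be indefinite, but the resulting estimator is always positive definite. There is no analogue of the three coordinates required for a normal mean.

Our estimator is defined through the mixed parametrization of the normal family, a classical device (Dempster, 1972; Barndorff-Nielsen, 1978; Lauritzen and Zwiernik, 2022). A scalar ridge defined by a different estimating equation was studied for $p>n$ by Tsukuma (2015). The main new step is a bound on the Stein–Haff divergence that depends on $\mathcal L$ only through its dimension.

Section 2 proves the dominance result and determines the order of the guaranteed gain. Section 3 also estimates the weight of $S$, and Section 4 treats $p$ proportional to $n$. Examples and remarks follow in Sections 5 and 6. The lemmas and two of the proofs are in the appendix.

## 2 A Unified Dominance Result for a Fixed Weight

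Equip the symmetric $p\times p$ matrices with the inner product $\langle A,B\rangle=\mathrm{tr}[AB]$ and its norm $\|\cdot\|$. Let $\mathcal L$ be a linear subspace of dimension $k$. For a constant $t>0$, we use the notation
$$K=\frac{p(p+1)}2,\quad\theta=\frac kK,\quad\varepsilon=\frac{p+1}n,\quad\rho=\frac{p+2}{2(p+1)},\quad\beta=\frac1{1+t},\quad\tau=1-\beta=t\beta .$$
Write $\Delta=R(\Sigma,\widehat\Sigma)-R(\Sigma,S)$. For $\alpha\ge0$ and $\Lambda\in\mathcal L$ with $M=\alpha S+\Lambda>0$, define
$$\begin{aligned}\Psi_t(\alpha,\Lambda)&=\alpha p+\beta\,\mathrm{tr}[\Lambda S^{-1}]-\log|MS^{-1}|-p\\&=\beta\,\mathrm{tr}[MS^{-1}]-\log|MS^{-1}|-p+\tau p\alpha .\end{aligned}\tag{2.1}$$
If $n>p+1$ and $\beta=1-\varepsilon$, this is an unbiased estimator of $\Delta$ for nonrandom $(\alpha,\Lambda)$.

Let $\widehat\Lambda_t$ minimize $\Psi_t(1,\cdot)$, and put $\widehat\Sigma_t=S+\widehat\Lambda_t$. The criterion is strictly convex and coercive in $M$. Hence $\widehat\Sigma_t$ is the unique positive definite matrix satisfying
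$$\widehat\Sigma_t-S\in\mathcal L,\qquad\widehat\Sigma_t^{-1}-\beta S^{-1}\in\mathcal L^\perp ,\tag{2.2}$$
and it is a smooth function of $S$ by the implicit function theorem.

**Theorem 1** *Assume that $n\ge p\ge2$ and $0<k<K$, and let*
$$t_1=\frac{p(1-\theta)}{n+8(p+1)} .$$
*Then, for $0<t<t_1$ and every $\Sigma$, the estimator $\widehat\Sigma_t$ satisfies*
$$\Delta\le-\frac{2t}{9n}\Big(1-\frac t{t_1}\Big)\min\{k,K-k\}<0 .$$

Taking $\mathcal L$ to be the matrices supported on a given pattern yields the following.

**Corollary 1** *Assume that $n\ge p\ge2$. For any nonempty proper symmetric set of positions, $S$ is dominated by an estimator that agrees with $S$ outside those positions.*

To measure the size of the improvement, define the guaranteed gain
$$g(\mathcal L)=\sup_{\widehat\Lambda}\,\inf_\Sigma\,\{R(\Sigma,S)-R(\Sigma,S+\widehat\Lambda)\},$$
where $\widehat\Lambda$ ranges over all $\mathcal L$-valued statistics with $S+\widehat\Lambda>0$.

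**Theorem 2** *Let $p\ge2$ and $1\le k\le K$. There are universal positive constants $c_1,c_2$ such that:*

(1) *If $n\ge p$, every $\mathcal L$ of dimension $k$ has $g(\mathcal L)\ge c_1kp/n^2$.*

(2) *If $n\ge10p$, some $\mathcal L$ of dimension $k$ has $g(\mathcal L)\le c_2kp/n^2$.*

The minimax estimator of James and Stein gains an amount of order $p^3/n^2$ over $S$. Thus any family containing a fixed proportion of the $K$ directions already secures the minimax order of gain. Theorem 2 is proved in the appendix.

All our estimators are equivariant under $(S,\mathcal L)\mapsto(ASA',A\mathcal LA')$ for nonsingular $A$. We may therefore evaluate the unbiased risk estimate $\widehat\Delta$ of Lemma 1 at $S=I$, provided that we allow an arbitrary $\mathcal L$ of dimension $k$. In this normalization, $M$ denotes the estimator and $\mu=\mathrm{tr}[M]/p$.

**Proof of Theorem 1.** By (2.2), $\langle M-I,M^{-1}-\beta I\rangle=0$. Thus $\mathrm{tr}[M^{-1}]=p(1+\beta-\beta\mu)$, and
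$$u:=\mu\,\mathrm{tr}[M^{-1}]/p-1=(\mu-1)(1-\beta\mu).$$
Since $u\ge0$, we have $\mu=1+\phi t$ for some $\phi\in[0,1]$. It follows that
$$\beta\mu=1-(1-\phi)\tau,\qquad u=\phi(1-\phi)t\tau,\qquad\beta\mu^2-1=\phi t-(1-\phi)\tau\mu .\tag{2.3}$$
Both $M$ and $M^{-1}$ are bounded, so Lemmas 1 and 2(1) apply and give
$$\frac n2\widehat\Delta=\frac n2\ell(M)-K\phi t-k+\beta D(\mathcal A).$$

We bound $\ell(M)$ and $D(\mathcal A)$ by Lemma 3, with its constant $\lambda\in[0,1]$. Put
$$a_1=\theta(1-\phi)\beta\mu,\qquad a_2=(1-\theta)\phi,\qquad c=\lambda\rho(1+t).$$
From (2.3), $\beta\mu\le1$ and $1-\lambda/2\ge1/2$, we obtain
$$\begin{aligned}\tfrac n2\ell(M)&\le K\phi t^2(1-\lambda/2)/\varepsilon,\\-K\phi t+k(\beta\mu^2-1)&=-Kt(a_1+a_2),\\2K\beta\mu^2\sqrt{\lambda\rho\theta(1-\theta)u}&=2Kt\sqrt{\lambda\rho\beta^2\mu^3a_1a_2}\le2Kt\sqrt{ca_1a_2},\\3K\beta\mu^2u&\le3K\phi t^2 .\end{aligned}$$
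Adding these gives
$$\frac{n\widehat\Delta}{2Kt}\le\phi t\Big\{\frac{1-\lambda/2}\varepsilon+3\Big\}-a_1-a_2+2\sqrt{ca_1a_2}.\tag{2.4}$$

We next claim that
$$t_1\Big\{\frac{1-\lambda/2}\varepsilon+3\Big\}\le(1-\theta)\{1-\lambda\rho(1+t_1)\}.$$
Both sides are affine in $\lambda$. The case $\lambda=0$ is immediate, and the case $\lambda=1$ follows from $t_1\{1/(2\varepsilon)+4\}=(1-\theta)(1-\rho)$.

Hence, with $\delta=t/t_1$, the first term on the right of (2.4) is at most $\delta(1-c)a_2$. The right side is then at most minus the quadratic form in $(\sqrt{a_1},\sqrt{a_2})$ with matrix
$$\begin{pmatrix}1&-\sqrt c\\-\sqrt c&1-\delta(1-c)\end{pmatrix}.$$
This matrix has determinant $(1-\delta)(1-c)$ and trace at most $2$. Since $\rho\le2/3$ and $t<1/8$, we have $c\le3/4$, so its smallest eigenvalue is at least $(1-\delta)/8$. Finally, $a_1+a_2\ge(8/9)\min\{\theta,1-\theta\}$. Thus the stated bound holds for $\widehat\Delta$ at every $S$, and we take expectations. ■

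## 3 Estimation of the Weight

When $\Sigma$ is close to $\mathcal L$, the weight of $S$ should be reduced. Let $(\widetilde\alpha,\widetilde\Lambda)$ minimize $\Psi_t$ over all $\alpha\ge0$ and $\Lambda\in\mathcal L$, and put
$$\widetilde\Sigma_t=\widetilde\alpha S+\widetilde\Lambda .$$
This is again a convex problem, and the second line of (2.1) shows that its solution exists and is unique.

**Theorem 3** *Assume that $n\ge p$ and $1\le k\le K-8$, and let*
$$t_2=\frac{p(1-\theta)-12/p}{n+10(p+1)},$$
*which is positive.*

(1) *For $0<t\le t_2$ and every $\Sigma$, $R(\Sigma,\widetilde\Sigma_t)<R(\Sigma,S)$.*

(2) *If also $n\ge2p+2$, then for every $\Sigma$,*
$$R(\Sigma,\widetilde\Sigma_{t_2})\le\inf_{\alpha,\Lambda}R(\Sigma,\alpha S+\Lambda)+\frac{10(k+p)}n+\frac{27p(p+1)^2}{n^2}.$$
*The infimum is over nonrandom $\alpha\ge0$ and nonnegative definite $\Lambda\in\mathcal L$ with $\alpha S+\Lambda>0$. These may depend on $\Sigma$.*

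The inequality $E[\log\chi_m^2]\le\log m-1/m$ gives
$$R(\Sigma,S)=\sum_{i=1}^p\{\log n-E[\log\chi^2_{n-i+1}]\}\ge K/n .$$
We therefore get the following corollary.

**Corollary 2** *Assume that $p\to\infty$, $p/n\to0$ and $1\le k=o(p^2)$. Then $\widetilde\Sigma_{t_2}$ dominates $S$ for all large $p$, and its excess risk over the oracle is $o(R(\Sigma,S))$ uniformly in $\Sigma$. In particular, $R(\Sigma,\widetilde\Sigma_{t_2})/R(\Sigma,S)\to0$ uniformly over positive definite $\Sigma\in\mathcal L$.*

Thus a correct guess removes almost all of the risk, while a wrong guess never increases it. No condition on the eigenvalues of $\Sigma$ is needed. For part (2), we compare the risk estimate with the minimized criterion, a device also used by Tibshirani and Rosset (2019).

**Proof of Theorem 3.** The assumptions imply $p\ge4$, $t<1/10$ and $t\le\varepsilon$. Write $\alpha=\widetilde\alpha$ and $s=1-\alpha$. At $S=I$, the optimality conditions are
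$$M^{-1}-\beta I\in\mathcal L^\perp,\qquad\mathrm{tr}[M^{-1}]\le p,$$
with equality in the second when $\alpha>0$. From $\langle M-\alpha I,M^{-1}-\beta I\rangle=0$ we get
$$\beta\mu=1-\alpha\tau,\quad\mu=1+st,\quad0\le\frac{\mu\,\mathrm{tr}[M^{-1}]}p-1\le st,\quad\beta\mu^2-\alpha=s(1+t)-\alpha\tau\mu .\tag{3.1}$$
Thus $0\le s\le1$, and $M$ and $M^{-1}$ are bounded. If $s=0$, then $M=I\in\mathcal L^\perp$. In the original coordinates this means $S^{-1}\in\mathcal L^\perp$, an event of probability zero. We may therefore assume $s>0$.

Put $T=\mathrm{Div}\,M-\alpha K$. Lemma 2(2) and Lemma 3 with $u=st$ yield
$$\frac TK\le\theta(\beta\mu^2-\alpha)+\beta\mu^2\Big\{2\sqrt{\lambda\rho\theta(1-\theta)st}+3st\Big\}+\frac{s(1+t)^2(3+pt)}K .\tag{3.2}$$
By the arithmetic–geometric mean inequality and $\beta\mu^3\le(1+t)^2$,
$$2\beta\mu^2\sqrt{\lambda\rho\theta(1-\theta)st}\le\theta\tau\mu+\lambda\rho(1-\theta)s(1+t)^2 .$$
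By (3.1), $\beta\mu^2-\alpha+\tau\mu\le s(1+t)+st$. Also $(1+t)(3+pt)/K<3/K+t$, because $p\ge4$ and $t<1/10$. Hence
$$\frac T{Ks(1+t)}<\theta+\lambda\rho(1-\theta)+5t+\frac3K .$$

Lemma 3 also gives $(n/2)\ell(M)\le Kst(1+t)(1-\lambda/2)/\varepsilon$. Since $\mu-\alpha=s(1+t)$, Lemma 1 shows that
$$\frac{n\widehat\Delta}{2Ks(1+t)}<\frac{(1-\lambda/2)t}\varepsilon-(1-\theta)(1-\lambda\rho)+5t+\frac3K .$$
The right side is affine in $\lambda$. Its values at $\lambda=1$ and $\lambda=0$ are
$$\frac{t\{n+10(p+1)\}-p(1-\theta)+12/p}{2(p+1)}\quad\text{and}\quad\frac{t\{n+5(p+1)\}-(p+1)(1-\theta)+6/p}{p+1}.$$
Both are nonpositive for $t\le t_2$, which proves (1).

For (2), take $t=t_2$. By (3.1), the minimum of $\Psi_t$ equals $-\log|M|$. Therefore
$$\widehat\Delta-\min\Psi_t=pst-\varepsilon ps(1+t)+2T/n\le2T/n .$$
In (3.2), use $\beta\mu^2\le1.1$, $2\sqrt{\theta t}\le\theta+t$ and $p\le0.4K$. This gives $T\le2.2k+4+5Kt$, so that
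$$\Delta\le E[\min\Psi_t]+\frac{4.4k+8}n+5p\varepsilon^2 .\tag{3.3}$$

Now fix a nonrandom pair $(\alpha,\Lambda)$. Its risk is minimized over scalar multiples when $\alpha p+\mathrm{tr}[\Lambda\Sigma^{-1}]=p$, so we may assume $0\le\mathrm{tr}[\Lambda\Sigma^{-1}]\le p$. Since $E[S^{-1}]=\Sigma^{-1}/(1-\varepsilon)$ and $\varepsilon\le1/2$,
$$E[\Psi_t(\alpha,\Lambda)]\le R(\Sigma,\alpha S+\Lambda)-R(\Sigma,S)+2p(\varepsilon-\tau).$$
Put $y=\{p(1-\theta)-12/p\}/n$. Then $0<y\le\varepsilon$ and $\tau=y/(1+10\varepsilon+y)\ge y-11\varepsilon^2$. Hence
$$p(\varepsilon-\tau)\le(p+2k+12)/n+11p\varepsilon^2 .$$
Together with (3.3) and $p\ge4$, this proves (2). ■

## 4 Dimension Proportional to the Sample Size

When $p/n$ does not vanish, the remainder in Theorem 3 is of the same order as the risk of $S$. A preliminary test removes it, and the uniform gain in Theorem 1 pays for the errors of the test.

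Let $\eta=\max\{\theta,1/p\}^{1/8}$, and let $\Psi^*$ be the criterion (2.1) with $\beta=1-\varepsilon$. Minimize $\Psi^*$ over
$$\mathcal C=\{(\alpha,\Lambda):0\le\alpha\le1,\ \Lambda\in\mathcal L,\ \Lambda\ge0,\ \mathrm{tr}[(\Lambda S^{-1})^2]\le p/\eta^2\}.$$
Denote the minimum by $\psi$ and the minimizing matrix $\alpha S+\Lambda$ by $M_2$. Let $M_1$ be the estimator $\widehat\Sigma_t$ of Section 2 with $t=1/p$. Define $\widehat\Sigma^*=M_2$ if $\psi\le-2\eta p$, and $\widehat\Sigma^*=M_1$ otherwise.

**Theorem 4** *Assume that $p/n\to\gamma\in(0,1)$ and $1\le k=o(p^2)$. Then $\widehat\Sigma^*$ dominates $S$ for all large $n$. Moreover, for each fixed $b>0$,*
$$R(\Sigma,\widehat\Sigma^*)\le R(\Sigma,\alpha S+\Lambda)+o(p)$$
*uniformly over $\Sigma$, $\alpha\in[0,1]$ and nonnegative definite $\Lambda\in\mathcal L$ such that $\alpha S+\Lambda>0$ and $\mathrm{tr}[(\Lambda\Sigma^{-1})^2]\le bp$.*

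The bound on $\Lambda$ corresponds to condition (A2) of Kubokawa and Inoue (2012). For $\Sigma\in\mathcal L$, the choice $(\alpha,\Lambda)=(0,\Sigma)$ shows that the risk is $o(p)$, while that of $S$ is of order $p$. The proof is in the appendix.

## 5 Examples of the Family $\mathcal L$

**Example 1** Let $\mathcal L$ be the scalar matrices. Then $\widehat\Lambda_t=\hat\lambda I$, where
$$\mathrm{tr}[(S+\hat\lambda I)^{-1}]=\mathrm{tr}[S^{-1}]/(1+t).$$
As $t\to0$, $\hat\lambda\sim t\,\mathrm{tr}[S^{-1}]/\mathrm{tr}[S^{-2}]$. This is the plug-in form of the optimal scalar ridge of Kubokawa and Inoue (2012), with $d=nt$. Theorem 1 gives exact dominance with $d$ of order $p$. ■

**Example 2** Let $\mathcal L$ be the diagonal matrices. Then $\widehat\Sigma_t$ keeps the off-diagonal entries of $S$ and satisfies $\mathrm{diag}(\widehat\Sigma_t^{-1})=\beta\,\mathrm{diag}(S^{-1})$. It is equivariant under rescaling and reordering of the variables. So the unbounded risk noted in Section 1 is due to the fitting rule and not to the family. Theorem 3 applies for $p\ge5$, and the same is true of the Toeplitz family. ■

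**Example 3** Let $\mathcal L$ be the matrices supported on the missing edges of an incomplete graph. Then $\widehat\Sigma_t$ retains the sample variances and the sample covariances on the edges. Its inverse equals $\beta S^{-1}$ on the missing edges. Setting $\beta=0$ in (2.2) would give Dempster's covariance selection estimator. For $t<t_1$, the estimator dominates $S$ whether or not the graph is correct.

For $p=2$, it keeps both sample variances and replaces the sample correlation $r$ by the solution $\hat r\in(-1,1)$ of
$$\frac{\hat r}{1-\hat r^2}=\frac1{1+t}\cdot\frac r{1-r^2}.$$
This improves on $S$ for $0<t<4/\{3(n+24)\}$. ■

## 6 Concluding Remarks

Under the Stein loss with $n\ge p\ge2$, every nonzero linear family supplies a dominating ridge. For $n\ge10p$, the worst-case guaranteed gain is of order $p/n^2$ per dimension of the family.

The numerical constants have not been optimized, and we do not claim that the estimators are minimax or admissible. The proofs use normality and are specific to the Stein loss for $\Sigma$. The quadratic loss, the losses for the precision matrix and the case $p>n$ are not covered.

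## A Appendix

### A.1 Identities for the risk

For an estimator $M=M(S)$, let $\mathrm{Div}\,M$ be the trace of its derivative, viewed as a linear map on the symmetric matrices. It is unchanged by the congruences used in Section 2. Put $\ell(X)=\mathrm{tr}[X]-\log|X|-p$. The first lemma is the identity of Stein (1977) and Haff (1979) in the form that we need.

**Lemma 1** *Suppose that $M$ is locally Lipschitz, $\mathrm{Div}\,M$ is bounded, and $C^{-1}S\le M\le CS$ for a constant $C$. Then $\Delta=E[\widehat\Delta]$, where*
$$\frac n2\widehat\Delta=\frac n2\ell(MS^{-1})-\frac Kp\mathrm{tr}[MS^{-1}]+\mathrm{Div}\,M .$$

**Proof.** The density of $S$ is $f(S)\propto|S|^{(n-p-1)/2}\exp(-n\,\mathrm{tr}[\Sigma^{-1}S]/2)$. Let $\chi$ be smooth, compactly supported and equal to one near zero, and put
$$\chi_r=\chi(r^{-1}\log|S|)\,\chi(r^{-1}\log\mathrm{tr}[S]).$$
The Lipschitz field $\chi_rfM$ has compact support in the positive definite cone, so its divergence integrates to zero. The derivative of $\chi_r$ along $M$ is $O(1/r)$ uniformly in $S$. Letting $r\to\infty$ gives
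$$E[\mathrm{tr}[\Sigma^{-1}M]]=E[(1-\varepsilon)\mathrm{tr}[MS^{-1}]+(2/n)\mathrm{Div}\,M].$$
Substituting this in the risk difference proves the lemma. ■

At $S=I$, put $\mathcal A=M^{-1/2}\mathcal LM^{-1/2}$. For any subspace $\mathcal B$ with orthonormal basis $\{B_a\}$, put
$$D(\mathcal B)=\sum_a\langle B_a,MB_aM\rangle .$$

**Lemma 2** (1) *Let $M$ minimize $\Psi_t(\alpha,\cdot)$ for a fixed $\alpha\ge0$. Then*
$$\mathrm{Div}\,M=\alpha(K-k)+\beta D(\mathcal A).$$

(2) *Under the conditions of Theorem 3, $M=\widetilde\Sigma_t$ is locally Lipschitz. At almost every $S$, there is a subspace $\mathcal A^0$ of dimension $k$ such that, with $\alpha=\widetilde\alpha$ and $s=1-\alpha$,*
$$0\le\mathrm{Div}\,M\le\alpha(K-k)+\beta D(\mathcal A^0)+s(1+t)^2(3+pt).$$

**Proof.** (1) Perturb $S=I$ in the direction $M^{1/2}GM^{1/2}$. Write the resulting derivative of $M$ as $M^{1/2}(\alpha G+N)M^{1/2}$, where $N\in\mathcal A$. Differentiating $M^{-1}-\beta S^{-1}\in\mathcal L^\perp$ gives
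$$\langle A,\alpha G+N\rangle=\beta\langle A,MGM\rangle\qquad(A\in\mathcal A).\tag{A.1}$$
The map $G\mapsto N$ therefore has trace $\beta D(\mathcal A)-\alpha k$, which proves (1).

(2) Near a point $S\notin\mathcal L$, the criterion is smooth and has a positive definite Hessian in $(\alpha,\Lambda)$. Its minimizer over $\alpha\ge0$ is thus locally Lipschitz, and it is smooth where $\alpha>0$. At a point $S\in\mathcal L$, the minimizer is $\alpha=0$, $M=S/\beta$. There the inequality $\mathrm{tr}[M^{-1}S]<p$ is strict, so nearby $M$ equals the smooth solution for $\alpha=0$.

Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Hence (1) settles the case $\alpha=0$, with $\mathcal A^0=\mathcal A$.

Now let $\alpha>0$, and let $Z\ne0$ be the component of $M^{-1}$ orthogonal to $\mathcal A$. In this case $N$ lies in $\mathcal A^+=\mathcal A\oplus\mathbb RZ$, and (A.1) still holds. Differentiating $\mathrm{tr}[M^{-1}S]=p$ gives $\langle M^{-1},\alpha G+N\rangle=\mathrm{tr}[G]$. Subtracting (A.1) with $A=M^{-1}-Z$, we get
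$$\langle Z,\alpha G+N\rangle=\langle I-\beta M,G\rangle+\beta\langle Z,MGM\rangle .$$
Since $I-\beta M\perp\mathcal A$, we have $\langle I-\beta M,Z\rangle=\langle I-\beta M,M^{-1}\rangle=p\tau$. Taking the trace of $G\mapsto N$ now yields
$$\mathrm{Div}\,M=\alpha(K-k-1)+\beta D(\mathcal A^+)+p\tau/\|Z\|^2\ge0 .$$

The space $\mathcal A^+$ contains $I$. Let $\mathcal A^0$ be the orthogonal complement of $I$ within it, and put $v=\mathrm{tr}[M^2]/p-\mu^2$. Then $D(\mathcal A^+)=D(\mathcal A^0)+\mu^2+v$. By the Cauchy–Schwarz inequality and (3.1),
$$p\tau/\|Z\|^2\le\|I-\beta M\|^2/(p\tau)=\alpha^2\tau+\beta^2v/\tau .$$
It follows that
$$\mathrm{Div}\,M-\alpha(K-k)-\beta D(\mathcal A^0)\le\beta\mu^2-\alpha+\alpha^2\tau+v/t\le s(1+t)+v/t .$$
The eigenvalues $z_i$ of $M/\mu$ satisfy $\sum_i(z_i-1)^2/z_i=pst$. Hence $\max_iz_i\le2+pt$ and $v\le\mu^2st(2+pt)$, which completes the proof. ■

### A.2 An inequality for arbitrary subspaces

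**Lemma 3** *Let $M>0$, $\mu=\mathrm{tr}[M]/p\ge1$ and $u\ge\mu\,\mathrm{tr}[M^{-1}]/p-1$. There is a $\lambda\in[0,1]$ such that*
$$\ell(M)\le p\{(\mu-1)^2/2+(1-\lambda/2)u\}$$
*and, for every subspace $\mathcal B$ of dimension $k$,*
$$D(\mathcal B)\le K\mu^2\Big\{\theta+2\sqrt{\lambda\rho\theta(1-\theta)u}+3u\Big\}.$$

**Proof.** Let $z_i$ be the eigenvalues of $M/\mu$, and put $w_i=z_i-1$. Then
$$\sum_iw_i=0,\qquad\sum_iw_i^2/z_i=\sum_i(1/z_i-1)\le pu .$$
Write $w_i=r_i+e_i$ with $r_i=w_i/\max\{1,z_i\}$. Both $r_i^2$ and $e_i$ lie in $[0,w_i^2/z_i]$. Define $\lambda\in[0,1]$ by $\sum_ir_i^2=\lambda pu$, taking $\lambda=0$ if $u=0$.

We have $\log z_i+1/z_i-1\ge r_i^2/2$. For $z_i\ge1$ this follows from the series of $-\log(1-r_i)$, and for $z_i<1$ it follows by differentiation. Summing gives $-\sum_i\log z_i\le p(1-\lambda/2)u$. Since $\ell(M)=p(\mu-1-\log\mu)-\sum_i\log z_i$, the first assertion follows.

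The map $G\mapsto MGM$ has an orthonormal eigenbasis indexed by the pairs $i\le j$, with eigenvalues $\mu^2z_iz_j$. Let $J_{ij}$ be the squared length of the projection of the corresponding basis element on $\mathcal B$. With sums taken over $i\le j$,
$$0\le J_{ij}\le1,\qquad\sum J_{ij}=k,\qquad\sum(J_{ij}-\theta)^2\le k(1-\theta).$$
Because $\sum(w_i+w_j)=0$,
$$\frac{D(\mathcal B)}{\mu^2}=k+\sum(J_{ij}-\theta)(r_i+r_j)+\sum(J_{ij}-\theta)(e_i+e_j)+\sum J_{ij}w_iw_j .$$

In the first sum we may center the $r_i$, since $\sum(J_{ij}-\theta)=0$. For centered values, $\sum_{i\le j}(r_i+r_j)^2=(p+2)\sum_ir_i^2$. So the first sum is at most
$$\sqrt{k(1-\theta)(p+2)\lambda pu}=2K\sqrt{\lambda\rho\theta(1-\theta)u}.$$
The second sum is at most $(p+1)\sum_ie_i\le2Ku$. In the third, only pairs of equal sign contribute positively, and the positive and negative parts of $w$ have equal totals. It is therefore at most
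$$\frac12\Big(\sum_i|w_i|\Big)^2\le\frac12\sum_iz_i\sum_i\frac{w_i^2}{z_i}\le Ku .$$
Adding the three bounds proves the second assertion. ■

### A.3 Proofs of Theorems 2 and 4

We use two known bounds for the extreme singular values of a $p\times m$ standard normal matrix, $m\ge p$.

(G1) For $x>0$, each of the events $s_{\max}\ge\sqrt m+\sqrt p+x$ and $s_{\min}\le\sqrt m-\sqrt p-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

(G2) For $m\ge p+4$ and $x\ge1$, $P\{1/s_{\min}\ge xe\sqrt m/(m-p+1)\}\le x^{-(m-p+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

Below, $\|\cdot\|_{op}$ is the operator norm and $\Pi$ is the orthogonal projection on $\mathcal L$.

**Proof of Theorem 2.** For (1), apply Theorem 1 with $t=t_1/2$ to a subspace of $\mathcal L$ of dimension $k'=\min\{k,\lfloor K/2\rfloor\}$. Here $k'\ge k/3$ and $t_1\ge p/(26n)$. The gain is thus at least $t_1k'/(18n)\ge kp/(1404n^2)$.

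For (2), first let $k>p^2/4$. The minimax theorem of James and Stein (1961) states that the minimax risk is $R(\Sigma,S)+\sum_i\log\{1+(p+1-2i)/n\}$. Therefore
$$g(\mathcal L)\le-\sum_{i=1}^p\log\Big(1+\frac{p+1-2i}n\Big)\le\frac{p^3}{n^2}\le\frac{4kp}{n^2}.$$

Now let $k\le p^2/4$. Partition the variables into groups of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $\mathcal L$ be any $k$-dimensional space of matrices whose two diagonal blocks vanish. Take the prior $\Sigma^{-1}\sim\mathcal W_p(\nu,I/\nu)$ with $\nu=10p$. The posterior mean of $\Sigma^{-1}$ is $S^{-1}+\Gamma$, where
$$\Gamma=\nu(S-I)S^{-1}(nS+\nu I)^{-1}.$$

Put $F=\Pi\Gamma$ and $Y=S^{-1}+F+(F^2)^{1/2}$. The matrix $(F^2)^{1/2}$ is block diagonal, so $Y-S^{-1}-\Gamma\in\mathcal L^\perp$. Also $Y\ge S^{-1}$ and $\|Y-S^{-1}\|^2=2\|F\|^2$. The posterior expected gain of any $\Lambda\in\mathcal L$ is therefore
$$\log|I+\Lambda S^{-1}|-\mathrm{tr}[\Lambda Y]=L(Y^{-1},S)-L(Y^{-1},S+\Lambda)\le\ell(SY)\le\|S\|_{op}^2\|F\|^2 .$$
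The last step uses $x-\log x-1\le(x-1)^2/2$ for $x\ge1$.

The marginal law of $S$ is orthogonally invariant. The space $\mathcal L$ consists of traceless matrices, on which the orthogonal group acts irreducibly. Hence, given the eigenvalues of $S$, the mean of $\|F\|^2$ is at most $k\|\Gamma\|^2/(K-1)$. Bounding the worst-case gain by the Bayes gain, we obtain
$$g(\mathcal L)\le\frac k{K-1}\cdot\frac{p\nu^2}{n^2}\,E\Big[\|S\|_{op}^2\big(\|S^{-1}\|_{op}+\|S^{-1}\|_{op}^2\big)^2\Big].$$
Write $S=\Sigma^{1/2}W\Sigma^{1/2}$. Then $W$ and $\Sigma^{-1}$ are independent Wishart matrices with mean $I$ and at least $10p$ degrees of freedom. By (G1) and (G2), their operator norms and those of their inverses have universally bounded eighth moments. The last expectation is thus universally bounded, which proves (2). ■

**Proof of Theorem 4.** By equivariance, take $\Sigma=I$ with $\mathcal L$ arbitrary, and abbreviate $L(I,M)$ to $L(M)$. The constants $c,C,\kappa$ depend only on $\gamma$, and $n$ is large. Put $\Xi=I-(1-\varepsilon)S^{-1}$. Then
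$$L(\alpha S+\Lambda)-L(S)-\Psi^*(\alpha,\Lambda)=(\alpha-1)(\mathrm{tr}[S]-p)+\langle\Lambda,\Pi\Xi\rangle .\tag{A.2}$$
For a sufficiently small $\kappa>0$, let $\mathcal G$ be the event
$$\kappa I\le S\le\kappa^{-1}I,\qquad|\mathrm{tr}[S]-p|\le\eta p/2,\qquad\|\Pi\Xi\|\le\kappa\eta^2\sqrt p/2 .$$
On $\mathcal C$ we have $\|\Lambda\|\le\|S\|_{op}\sqrt p/\eta$. So on $\mathcal G$ the absolute value of (A.2) is at most $\eta p$ throughout $\mathcal C$.

We show that $P(\mathcal G^c)\le Ce^{-cp}$. For the first two conditions this follows from (G1) and the tail of $\chi^2_{np}$. For the third, put $m=n-p$. The inverse Wishart moments (Kubokawa and Inoue, 2012, Lemma 6) give, for $\|A\|=1$,
$$E[\langle A,\Xi\rangle^2]=\frac{2(m-1)+2(\mathrm{tr}[A])^2}{m(m-3)}\le\frac Cn .$$
Hence $E[\|\Pi\Xi\|^2]\le Ck/n\le C\eta^8p$.

Write $S=XX'/n$ with $X$ standard normal. On the set where $\kappa I\le S\le\kappa^{-1}I$, the function $\|\Pi\Xi\|$ is $C/\sqrt n$-Lipschitz in $X$. Extend it to all $X$ with the same Lipschitz constant. By Markov's inequality the extension has median at most $C\eta^4\sqrt p$. By Gaussian concentration, it exceeds $\kappa\eta^2\sqrt p/2$ with probability at most $\exp(-cn\eta^4p)$. This proves the bound on $P(\mathcal G^c)$.

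By the proof of Theorem 1, the eigenvalues $x_i$ of $M_1S^{-1}$ satisfy $\sum_i(x_i-1)^2/x_i=p\phi t\tau\le1/p$. Hence $\sum_i|x_i-1|\le2$ and
$$|L(M_1)-L(S)|\le C(1+\|S\|_{op}),$$
which is at most $\eta p$ on $\mathcal G$. If $M_2$ is selected on $\mathcal G$, then $L(M_2)-L(S)\le-\eta p$. Thus $L(\widehat\Sigma^*)\le L(M_1)$ on $\mathcal G$.

Whenever $M_2$ is selected, $\psi\le0$ gives $-\log|M_2S^{-1}|\le p$. Consequently, at every $S$,
$$L(\widehat\Sigma^*)-L(S)\le C(p/\eta)(1+\|S\|_{op}).\tag{A.3}$$
By the Cauchy–Schwarz inequality, $R(I,\widehat\Sigma^*)\le R(I,M_1)+Ce^{-cp}$. Theorem 1 gives $R(I,M_1)\le R(I,S)-c/p^2$, and dominance follows.

Finally, let $(\alpha,\Lambda)$ be as in the theorem. On $\mathcal G$ it belongs to $\mathcal C$ as soon as $b\eta^2\le\kappa^2$. Whichever estimator is selected, on $\mathcal G$ we then have
$$L(\widehat\Sigma^*)-L(S)\le\psi+3\eta p\le L(\alpha S+\Lambda)-L(S)+4\eta p .$$
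By Bartlett's decomposition, $E[L(S)^2]$ grows at most polynomially in $p$. Together with (A.3), this shows that $\mathcal G^c$ contributes $o(1)$ to the risk of $\widehat\Sigma^*$. Since the loss is nonnegative and $\eta\to0$, the theorem follows. ■
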